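\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Strictness Is Not Enough: ISS-CLFs for\\ Food Chains, Food Trees, and Volterra-Stable Webs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strict control Lyapunov function (CLF) is sought largely for the robustness it is expected to bring. For a Lotka--Volterra community, the widest range of growth rates that can be tolerated is the feasibility cone, the set of rates that admit a positive equilibrium. We ask when linear, nonnegative harvesting feedback makes the community input-to-state stable (ISS) with respect to rates that vary arbitrarily in time over this entire cone.

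For food chains of any length, and for food trees in which each consumer has one prey, harvesting the apex predators suffices. On every compact range of feasible rates, the certificate is a finite sum of Volterra functions of monomials, the form recently introduced by Krstic for two species. It gives exponential decay and tolerates small errors in all interaction coefficients. Such sums exist if and only if every apex predator is harvested. For webs of any size and topology whose classical Volterra function is strict, we give a necessary and sufficient condition for ISS and a converse Lyapunov theorem. The condition can fail with three species: growth rates that stay in a compact subset of the cone then drive the community toward extinction.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} note takes up two questions raised by Krstic in \cite{K1}. There, the non-strict Volterra function of a harvested predator--prey pair $(X,Y)$ is made strict by adding Volterra functions of the monomials $1/X$ and $Y/X$. The first question is whether such terms belong to a method that works for many species. The second is whether strict CLFs lead on to ISS-CLFs.

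The second question has a natural strongest form. Outside the feasibility cone, even constant growth rates rule out coexistence. The most one can ask is therefore ISS over the entire cone, with no limit on how fast the rates vary. Ecologists use the size of this cone to measure a community's tolerance of environmental change \cite{RSB}. We examine whether that tolerance survives when the environment keeps changing.

ISS Lyapunov functions are known for the two-species benchmark \cite{MK} and for SIR models \cite{Ito,IMM}. For food chains, global stability by LaSalle's principle is classical \cite{Har}, and persistence under stationary noise is treated in \cite{HN}. A general Matrosov-type strictification is given in \cite{MM}. More recent work addresses inverse optimality \cite{K2} and entrainment of Volterra-stable webs \cite{KK}. Switching between two favorable environments is known to cause extinction in a two-species model whose interaction coefficients switch too \cite{BL}. We know of no earlier result that establishes ISS over the entire cone for chains of arbitrary length, or that characterizes this property.

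{\bf What is new here?}
\begin{enumerate}
\item A general construction of CLFs of the form used in \cite{K1}. The exponents come from the inverse of the interaction matrix. The construction applies to globally and linearly stable webs with a possibly non-strict Volterra function, provided this inverse obeys a maximum principle (Theorem~\ref{thm-mp}).
\item A complete answer for food chains and for trees with one prey per consumer. Exponential ISS-CLFs of this form exist exactly when all apex predators are harvested. The same condition is necessary and sufficient for global stability to survive all small errors in the interaction matrix (Theorem~\ref{thm-tree}).
\item An exact criterion for ISS of every web whose Volterra function is strict, with a converse Lyapunov theorem (Theorem~\ref{thm-iff}). It shows that strictness does not imply ISS, and it leads to the exact ISS threshold for the May--Leonard model.
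\end{enumerate}

Several ingredients are borrowed. Monomials that repel solutions from the boundary are standard in permanence theory \cite{Jan}, and arguments by dominant monomials appear in \cite{CNP}. Our criterion parallels the fluid-path method for reflected diffusions \cite{DW,ABD}, and our counterexamples resemble the spiraling fluid paths discussed in \cite{BDH}. Approximation of convex functions by logarithms of sums of exponentials is studied in \cite{CGP}.

\underline{Organization.} Section~\ref{sec-form} formulates the problem, and Section~\ref{sec-glue} reduces it to a design far from the equilibrium. Section~\ref{sec-tree} treats chains and trees, and Section~\ref{sec-iff} treats webs with a strict Volterra function. Section~\ref{sec-bonus} applies the criterion.

\section{Problem Formulation}\label{sec-form}

We consider $n\ge2$ species with concentrations $X_i>0$,
\begin{equation}\label{plant}
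\dot X_i=\Big(r_i(t)+\sum_{j\ne i}A_{ij}X_j-U_i\Big)X_i,\quad U_i=k_iX_i,
\end{equation}
where $k_i\ge0$. Species $i$ is \emph{harvested} if $k_i>0$. Natural self-limitation enters in the same way and is counted as harvesting. Put $A_{ii}=0$ and $M=\diag(k)-A$. Choose units in which the target is $X=\one$, at the nominal rates $r=M\one$.

A singular $M$ gives a continuum of equilibria, so asymptotic stability requires that
\[
G=M^{-1}
\]
exist. Any growth rates can then be written as $r(t)=M\xi(t)$, where $\xi(t)$ is the equilibrium of the frozen model. With $x_i=\ln X_i$ and a modeling error $\Delta$, we study
\begin{equation}\label{sys}
\dot x=(M+\Delta(t))(\xi(t)-X).
\end{equation}
Inputs are measurable, and $\Delta=0$ unless stated otherwise. The \emph{nominal} system is $\dot x=f(x):=M(\one-X)$.

The variables that organize everything below are
\begin{equation}\label{y}
y=-Gx,\qquad \dot y=X-\xi .
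\end{equation}
They are centered versions of Volterra's quantities of life $\int X_i\,dt$ \cite{Vol}. If $\xi$ is constant and $\xi_i\le0$, then $\dot y_i\ge X_i$ and no solution $x(t)$ is bounded. The feasibility cone $\xi>0$ thus cannot be enlarged. We call the web \emph{ISS} if
\begin{equation}\label{iss}
|x(t)|\le\beta_0(|x(0)|,t)+\gamma_0(\|\ln\xi\|_\infty)
\end{equation}
for some $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$, all initial states, and all bounded inputs $\ln\xi$.

The benchmark of \cite{K1}, $\dot X=(1-Y)X$, $\dot Y=(X-U)Y$ with $U=Y$, has
\[
M=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad
e^{y_1}=\frac YX,\qquad e^{y_2}=\frac1X .
\]
So the two monomials found in \cite{K1} are the exponentials of \eqref{y}.

Let $\Psi(s)=s-1-\ln s$, and write $X^a=e^{a\cdot x}$ for $a\in\R^n$. A \emph{posynomial} is a finite sum $\sum_kc_kX^{a_k}$ with $c_k>0$. A \emph{Volterra sum} is a finite sum
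\begin{equation}\label{vsum}
\sum_kc_k\Psi(X^{a_k}),\qquad c_k>0 .
\end{equation}
We regard all functions as functions of $x$, and put
\[
\widehat Q(x)=Q(x)-Q(0)-\nabla Q(0)\cdot x .
\]
If $Q$ is a posynomial, then $\widehat Q$ is a Volterra sum.

For $\rho\ge1$, let $\Xi_\rho=[1/\rho,\rho]^n$, and let $S=1+\sum_iX_i$. A smooth, positive definite, radially unbounded $V(x)$ is an \emph{exponential ISS-CLF on $\Xi_\rho$} if there are $\mu,\gamma,\delta>0$ such that, along \eqref{sys},
\begin{equation}\label{cert}
\dot V\le-\mu SV+\gamma|\xi-\one|^2
\end{equation}
for all $x\in\R^n$, $\xi\in\Xi_\rho$ and $\|\Delta\|\le\delta$. The feedback in \eqref{plant} is nonnegative, so such a $V$ is a CLF under positive harvesting.

If an exponential ISS-CLF exists for every $\rho$, the web is ISS. Indeed, by \eqref{cert} all solutions exist for $t\ge0$, and the supremum of $\limsup_{t\to\infty}|x(t)|$ over solutions with $\|\ln\xi\|_\infty\le s$ is finite and tends to zero with $s$. This asymptotic gain property, together with global asymptotic stability (GAS) of the nominal system, is equivalent to ISS \cite[Thm.~1]{SW}.

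Our starting point is what a LaSalle analysis provides.

\begin{assumption}\label{as}
There is $D=\diag(d)\succ0$ with $DM+M^TD\succeq0$. The nominal system is GAS, and $-M$ is Hurwitz.
\end{assumption}

The first condition says that Volterra's function $H=\sum_id_i\Psi(X_i)$ satisfies $\nabla H\cdot f\le0$. The web is \emph{Volterra-stable} if $D$ can be chosen with $DM+M^TD\succ0$. Then $H$ is strict and Assumption~\ref{as} holds.

Below, $B_R=\{|x|\le R\}$, and $C$ denotes constants that are independent of $x$ and of $\xi\in\Xi_\rho$. We also use a dummy index $0$, with $x_0=0$ and $X_0=1$, and we put
\[
m(x)=\max_{0\le i\le n}x_i .
\]

\section{Reduction to a Design Near Extinction and Overpopulation}\label{sec-glue}

On bounded sets, Volterra sums always achieve strictness.

\begin{lemma}\label{lem-in}
Under Assumption~\ref{as}, for every $R>0$ there are a Volterra sum $V_0$ and $c_0>0$ such that, on $B_R$,
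\begin{equation}\label{inner}
V_0\ge c_0|x|^2,\qquad \nabla V_0\cdot f\le-c_0|x|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the nominal flow. By GAS and local exponential stability, there is $T$ with $|\varphi_T(x)|\le|x|/2$ on $B_R$. Put
\[
u(x)=H(x)+\varepsilon\int_0^T|\varphi_t(x)|^2dt,
\]
with $\varepsilon>0$ so small that $\nabla^2u\succ0$ on $B_{R+1}$. Then $\nabla u(0)=0$ and $\nabla u\cdot f\le-\frac34\varepsilon|x|^2$ on $B_R$. On that ball $|f|\le C|x|$. Hence, if $\nabla v(0)=0$ and $\nabla^2v$ is uniformly close enough to $\nabla^2u$, then
\begin{equation}\label{v}
\nabla^2v\succ0,\qquad\nabla v\cdot f\le-\tfrac12\varepsilon|x|^2\quad\text{on }B_R .
\end{equation}

We find such a $v$ among multiples of logarithms of posynomials. Let
\[
E_N(x)=\int_{B_{R+1}}e^{N[u(z)+\nabla u(z)\cdot(x-z)]}\,dz .
\]
The Hessian of $N^{-1}\ln E_N$ is the covariance matrix of $\sqrt N(\nabla u(z)-\nabla u(x))$ under the probability density in $z$ proportional to $e^{-Nb(x,z)}$, where
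\[
b(x,z)=u(x)-u(z)-\nabla u(z)\cdot(x-z)\ge|x-z|^2/C .
\]
Substitute $z=x+s/\sqrt N$. Uniformly for $x\in B_R$ and bounded $s$,
\begin{align*}
Nb(x,z)&\to\tfrac12s^T\nabla^2u(x)s,\\
\sqrt N(\nabla u(z)-\nabla u(x))&\to\nabla^2u(x)s .
\end{align*}
The integrands of the moments of order at most two are dominated by $C(1+|s|^2)e^{-|s|^2/C}$. The covariance therefore tends to $\nabla^2u\,(\nabla^2u)^{-1}\nabla^2u=\nabla^2u$, uniformly on $B_R$.

Fix a large $N$, and replace the integral by a Riemann sum close to it in $C^2(B_R)$. Multiply this posynomial by a monomial so that the result $E$ has $\nabla E(0)=0$. The Hessian of the logarithm is unaffected, so $v=N^{-1}\ln E$ satisfies \eqref{v}. Then $V_0=\widehat E=e^{Nv}-e^{Nv(0)}$ satisfies \eqref{inner}.
\end{proof}

Call a smooth $P>0$ a \emph{barrier for $\Xi_\rho$} if, for some $\kappa,R_0>0$,
\begin{subequations}\label{bar}
\begin{gather}
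|\nabla\ln P|\le C,\quad \ln P\ge\kappa|x|-C\quad\text{on }\R^n,\label{bar1}\\
\dot P\le-\kappa SP\quad\text{for }|x|\ge R_0,\ \xi\in\Xi_\rho,\ \Delta=0 .\label{bar2}
\end{gather}
\end{subequations}
A high power of a barrier is negligible near the equilibrium and dominant far from it. This lets us join it to $V_0$.

\begin{lemma}\label{lem-glue}
Let Assumption~\ref{as} hold, and let $P$ be a barrier for $\Xi_\rho$. There are a Volterra sum $V_0$, a number $\Lambda>0$ and a positive integer $N$ such that
\begin{equation}\label{V}
V=V_0+\widehat Q,\qquad Q=(P/\Lambda)^N,
\end{equation}
is an exponential ISS-CLF on $\Xi_\rho$. Outside a compact set, $Q/2\le V\le2Q$.
\end{lemma}

\begin{proof}
Take $\Lambda>\max_{B_{R_0}}P$. The set $\Omega=\{P\le2\Lambda\}$ is compact. Take $V_0$ from Lemma~\ref{lem-in} for a ball containing $\Omega$.

As $N\to\infty$, $Q\to0$ in $C^2(B_{R_0})$. On $B_{R_0}$, both $\widehat Q$ and $\nabla\widehat Q\cdot f$ are therefore $o(1)|x|^2$. On $\Omega\setminus B_{R_0}$, we have $Q\ge0$ and $\nabla Q\cdot f\le0$, while $Q(0)\to0$ and $\nabla Q(0)\to0$. So, for large $N$,
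\begin{equation}\label{omega}
V\ge\tfrac12c_0|x|^2,\quad\nabla V\cdot f\le-\tfrac12c_0|x|^2\quad\text{on }\Omega .
\end{equation}

Now consider the complement of $\Omega$. Since $|\xi-X|\le CS$, \eqref{bar} gives $\delta\in(0,1]$ such that $\dot P\le-\kappa SP/2$ there whenever $\|\Delta\|\le\delta$. The function $V_0$ and its gradient grow at most exponentially. By \eqref{bar1}, there are $C$ and $p$, independent of large $N$, with
\[
|V-Q|+|\nabla(V-Q)|\le C(P/\Lambda)^p\le C2^{p-N}Q .
\]
Since $|\dot x|\le CS$, for large $N$ we obtain $Q/2\le V\le2Q$ and
\[
\dot V\le\big(-N\kappa/2+C2^{p-N}\big)SQ\le-SV .
\]

Fix such an $N$. On $\Omega$ we have $|\nabla V|\le C|x|$, $SV\le C|x|^2$, and
\[
\dot x-f=(M+\Delta)(\xi-\one)+\Delta(\one-X).
\]
By \eqref{omega}, $\dot V\le-(c_0/2-C\delta)|x|^2+C|x||\xi-\one|$ on $\Omega$. Reducing $\delta$ and applying Young's inequality gives \eqref{cert}.
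\end{proof}

If $P$ is a posynomial, then \eqref{V} is a Volterra sum. It remains to design barriers.

\section{ISS-CLF for Food Chains and Trees with Apex Harvesting}\label{sec-tree}

By \eqref{y}, $y_i$ decreases whenever species $i$ is rare, in every feasible environment. We would therefore like the largest of the $y_i$, suitably weighted, to belong to a rare species.

We say that $M$ satisfies the \emph{maximum principle} if there are weights $h_i>0$ such that, for every nonzero $q\in\R^n_{\ge0}$,
\begin{equation}\label{mp}
\max_{1\le i\le n}\frac{(Gq)_i}{h_i}=\max_{i:\,q_i>0}\frac{(Gq)_i}{h_i}.
\end{equation}
The name is taken from potential theory. Raising the growth rates by $q$ moves the equilibrium by $Gq$, so \eqref{mp} says that the largest weighted gain goes to one of the subsidized species. Under Assumption~\ref{as},
\begin{equation}\label{sign}
\textstyle\sum_id_iq_i(Gq)_i=(Gq)^TM^TD(Gq)\ge0,
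\end{equation}
so the maximum in \eqref{mp} is nonnegative.

\begin{theorem}\label{thm-mp}
Let Assumption~\ref{as} and the maximum principle hold. For every $\rho\ge1$, some Volterra sum is an exponential ISS-CLF on $\Xi_\rho$. In particular, the web is ISS.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-glue}, it suffices to find a posynomial barrier. It will be
\begin{equation}\label{P}
P=\sum_{i=0}^n\Big[(b+d\cdot X)^{\lambda_i}e^{\ell_i(x)}\Big]^{\nu},
\end{equation}
with linear functions $\ell_i$.

\emph{Exponents.} Normalize $\sum_{i=1}^nh_i=1$, and put $h_0=1$. Choose $C_1>0$ such that $|\dot x_i|\le C_1S$ and $X^TDM\xi\le C_1S$ for all $\xi\in\Xi_\rho$. Let
\[
\varepsilon=\frac1{\rho(1+n\rho)},\quad\eta=\frac{\varepsilon}{4C_1},\quad L=\max_{1\le i\le n}\frac{|(G\one)_i|}{h_i}.
\]
For $i=1,\dots,n$, define
\begin{align*}
\ell_0&=-\varepsilon\textstyle\sum_jy_j,&\lambda_0&=L+\eta,\\
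\ell_i&=\ell_0+y_i/h_i-\eta x_i,&\lambda_i&=\lambda_0+(G\one)_i/h_i .
\end{align*}
All the $\lambda_i$ are positive.

\emph{The leading term belongs to a relatively rare species.} For $0\le i\le n$, put
\[
q_i=m-x_i\ge0,\quad F_i=\ell_i+\lambda_im,\quad F=\max_iF_i .
\]
Let $q=(q_1,\dots,q_n)$, so that $Gq=mG\one+y$. Put $z_0=0$, $z_i=(Gq)_i/h_i$, and $\zeta=\max_{0\le i\le n}z_i$. Then
\begin{equation}\label{Fi}
F_i=z_i+\eta q_i+(Lm+\ell_0),\qquad0\le i\le n .
\end{equation}
Suppose $x\ne0$. There is an index $j$ with $z_j=\zeta$ and $q_j>0$. If $q\ne0$, this follows from \eqref{mp} and \eqref{sign}. If $q=0$, then $x=m\one$ with $m>0$, and $j=0$ works. By \eqref{Fi}, $q_i=0$ implies $F_i<F_j\le F$. Moreover,
\[
\textstyle\sum_{i=1}^ny_i=\sum_{i=1}^nh_iz_i-m\one^TG\one\le\zeta+Lm ,
\]
so $F\ge F_j\ge\eta q_j+(1-\varepsilon)(\zeta+Lm)>0$. By continuity and homogeneity, there is $\kappa>0$ with
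\begin{equation}\label{gap}
F\ge\kappa|x|,\qquad F-F_i+q_i\ge\kappa|x|\quad(0\le i\le n).
\end{equation}
After halving $\kappa$, these inequalities persist when the $\lambda_i$ are replaced by sufficiently close positive rationals. We make this replacement, and let $\nu$ be a common denominator. Then \eqref{P} is a posynomial. Choose $b=4C_1\max_i\lambda_i/\varepsilon$.

\emph{Derivative.} Let $\sigma=\ln(b+d\cdot X)$ and $g_i=\ell_i+\lambda_i\sigma$, so that $P=\sum_ie^{\nu g_i}$. The gradients of the $g_i$ are bounded. Also $|\sigma-m|\le C$, so $|g_i-F_i|\le C$. With \eqref{gap}, this gives \eqref{bar1}. Since $X^TDMX\ge0$,
\[
\dot\sigma=\frac{X^TDM(\xi-X)}{b+d\cdot X}\le\frac{C_1S}{b}.
\]
By \eqref{y},
\[
\dot\ell_0\le-\varepsilon(S-1)+\varepsilon n\rho=-\varepsilon S+1/\rho ,
\]
and $\dot y_i/h_i\le X_i/h_i-1/\rho$ for $i\ge1$. Hence
\begin{equation}\label{gdot}
\dot g_i\le X_i/h_i-\varepsilon S/2,\qquad0\le i\le n ,
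\end{equation}
where for $i=0$ we used $1/\rho\le X_0/h_0$. The weights $w_i=e^{\nu g_i}/P$ sum to one and satisfy $w_i\le Ce^{F_i-F}$. Also $X_i/S\le e^{-q_i}$. By \eqref{gap}, $w_iX_i\le Ce^{-\kappa|x|}S$. Therefore
\[
\dot P=\nu P\sum_iw_i\dot g_i\le\nu\Big(-\frac\varepsilon2+Ce^{-\kappa|x|}\Big)SP ,
\]
which gives \eqref{bar2}.
\end{proof}

We turn to \emph{food trees}. The species are the vertices of a rooted tree. The root, species $1$, is basal. Every other species $i$ feeds on exactly one species, its parent $\pi(i)$. Let $\mathcal P(i)$ be the set of predators of $i$. The interaction matrix is given by
\begin{equation}\label{tree}
(Mv)_i=k_iv_i+\sum_{l\in\mathcal P(i)}b_lv_l-a_iv_{\pi(i)},
\end{equation}
with arbitrary $a_i,b_i>0$ and with the last term absent for $i=1$. An \emph{apex predator} is a species with no predator. A food chain is a food tree with one apex predator.

\begin{theorem}\label{thm-tree}
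For a food tree \eqref{tree}, the following are equivalent.
\begin{enumerate}
\item[(a)] Every apex predator is harvested.
\item[(b)] For every $\rho\ge1$, some Volterra sum is an exponential ISS-CLF on $\Xi_\rho$.
\item[(c)] Some positive definite Volterra sum satisfies $\dot V\le-\mu V$, with $\mu>0$, along the nominal system.
\item[(d)] With $\xi=\one$, the system \eqref{sys} is GAS for every sufficiently small constant matrix $\Delta$.
\end{enumerate}
When these conditions hold, the tree is ISS.
\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} We check the hypotheses of Theorem~\ref{thm-mp}. With $d_1=1$ and $d_la_l=d_{\pi(l)}b_l$, we have $DM+M^TD=2\diag(d_ik_i)$. Along a nominal solution with $\dot H\equiv0$, every apex predator has concentration identically $1$. If a consumer and all its predators have concentration identically $1$, its equation shows that its prey does too. Descending the tree gives $X\equiv\one$, and LaSalle's principle gives GAS. The same argument for $\dot x=-Mx$, with $x^TDx$, shows that $-M$ is Hurwitz.

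For the maximum principle, define $K_i>0$ starting from the apex predators, and then $h_i$ starting from the root:
\[
K_i=k_i+\sum_{l\in\mathcal P(i)}\frac{a_lb_l}{K_l},\qquad h_1=1,\quad h_l=\frac{a_lh_{\pi(l)}}{K_l}.
\]
Given $q\ge0$, let $z_i=(Gq)_i/h_i$ and
\[
\bar z_i=\frac{k_ih_iz_i+\sum_{l\in\mathcal P(i)}b_lh_lz_l}{K_ih_i}.
\]
This is a convex combination in which every predator of $i$ has positive weight. By \eqref{tree},
\begin{equation}\label{avg}
q_i=K_ih_i\big(\bar z_i-z_{\pi(i)}\big),\qquad i\ne1 .
\end{equation}
Let $\zeta=\max_{1\le i\le n}z_i$, and suppose that $q_i=0$ at every maximizer. We must show that $q=0$.

We claim that $z_i=\zeta$ if and only if $\bar z_i=\zeta$. At an apex predator, $\bar z_i=z_i$. Now suppose that $i$ has predators and that the claim holds for them.
\begin{itemize}
\item If $z_i=\zeta$, then $q_l\ge0$ and \eqref{avg} give $\bar z_l=\zeta$ for each $l\in\mathcal P(i)$. Hence each such $z_l$ equals $\zeta$, and $\bar z_i=\zeta$.
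\item If $\bar z_i=\zeta$, then $z_l=\zeta$ for each $l\in\mathcal P(i)$. Hence $\bar z_l=\zeta$ and $q_l=0$, and \eqref{avg} gives $z_i=\zeta$.
\end{itemize}
This proves the claim. It follows that the predators of a maximizer are maximizers. By \eqref{avg}, so is its prey. The tree is connected, so every species is a maximizer, and $q=0$.

\emph{(b)$\Rightarrow$(c), (d), and ISS.} These follow from \eqref{cert}.

\emph{(c)$\Rightarrow$(a).} Suppose that an apex predator $j$ has $k_j=0$. Then $\dot x_j=a_j(X_{\pi(j)}-1)\ge-a_j$. The function $V$ is convex in $x$ and positive definite, hence radially unbounded. So the nominal system is GAS, and $G$ exists. Start from $X_j=R$, with all other concentrations equal to $1$. For $t\ge1$, \eqref{y} gives
\[
y_j(t)\ge e^{-a_j}R-|G_{jj}|\ln R-t .
\]
Initially $V\le CR^C$, so the solution is in the compact set $\{V\le1\}$ at a time $t=O(\ln R)$. This is a contradiction as $R\to\infty$.

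\emph{(d)$\Rightarrow$(a).} For the same $j$, take $\Delta=-\delta e_je_j^T$ with any $\delta>0$. Then $\dot x_j\ge\delta(X_j-1)-a_j$, and solutions with large $X_j(0)$ escape in finite time.
\end{proof}

For a chain, Theorem~\ref{thm-tree} needs only the single feedback $U_n=k_nX_n$, with any $k_n>0$.

The theorem also quantifies recovery. The constructed $V$ lies between two exponentials of $|x|$ outside a compact set. Suppose that $\xi(t)\in\Xi_\rho$ and that all initial concentrations lie in $[1/R,R]$, with $R\ge2$. By \eqref{cert}, they stay in $[R^{-C},R^C]$ and enter a fixed compact subset of the open orthant within time $C\ln R$. No nonnegative harvesting policy improves this order, because $\dot x_1\le r_1$. If an apex predator is left unharvested, the proof shows that recovery from its outbreak of size $R$ takes time at least proportional to $R$.

\section{ISS-CLF for Webs with a Strict Volterra Function}\label{sec-iff}

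We now allow any topology and any mixture of predation, competition and mutualism. A \emph{depletion path} is a globally Lipschitz function $q:[0,\infty)\to\R^n_{\ge0}$ such that, for almost every $t$ and every $i$,
\begin{equation}\label{dep}
q_i(t)>0\quad\Longrightarrow\quad\big(G\dot q(t)\big)_i\le-1 .
\end{equation}
Here $q_i$ represents the depth $-\ln X_i$ of species $i$, viewed on a large scale. The definition involves only $G$, and it is invariant under $q(t)\mapsto sq(t/s)$.

\begin{theorem}\label{thm-iff}
For a Volterra-stable web, the following are equivalent.
\begin{enumerate}
\item[(a)] The web is ISS.
\item[(b)] Every depletion path tends to zero.
\item[(c)] For every $\rho\ge1$, there is an exponential ISS-CLF on $\Xi_\rho$ of the form $V_0+\widehat Q$, where $V_0$ is a Volterra sum and $Q$ is a ratio of two posynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
That (c) implies (a) was shown in Section~\ref{sec-form}.

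\emph{(a)$\Rightarrow$(b).} Let $q$ be a depletion path with $|G\dot q|_\infty\le L$, where $L\ge1$. For $s>0$, put
\begin{equation}\label{real}
x(t)=-s\,q\Big(\frac t{2Ls}\Big),\qquad\xi=X-\dot y .
\end{equation}
This pair solves \eqref{sys}, and $|\dot y_i|\le1/2$. Where $q_i=0$, we have $X_i=1$. Where $q_i>0$, we have $X_i<1$ and $\dot y_i\le-1/(2L)$. Thus $1/(2L)\le\xi_i\le3/2$ almost everywhere, for every $s$. By \eqref{iss}, $s\limsup_{t\to\infty}|q(t)|$ is bounded independently of $s$. Hence $q(t)\to0$.

\emph{(b)$\Rightarrow$(c).} Fix $\rho$. We construct a barrier in three steps.

\emph{Step 1: a limit system.} Let $J(x)=\{0\le j\le n:x_j=m(x)\}$. Let $\mathcal F(x)$ be the set of vectors
\begin{equation}\label{incl}
M(p_0\xi-p),\qquad p=(p_1,\dots,p_n),
\end{equation}
where $\xi\in\Xi_\rho$ and $(p_0,p)$ is a probability vector supported on $J(x)$. This map is bounded and upper semicontinuous, with nonempty compact convex values. Also $\mathcal F(sx)=\mathcal F(x)$ for $s>0$.

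Consider a solution of $\dot x\in\mathcal F(x)$. At almost every time, $\dot x_j=\dot m$ for all $j\in J(x)$, because $m-x_j$ is at its minimum. Hence
\begin{equation}\label{mdot}
(d\cdot p)\,\dot m=p_0\,p^TDM\xi-p^TDMp .
\end{equation}
If $m>0$, then $p_0=0$, and Volterra stability gives $\dot m\le-1/C$. So $m$ reaches zero and stays there. From then on, \eqref{mdot} gives $\sum_{j\ge1}p_j\le Cp_0$, so $p_0\ge\theta$ for a constant $\theta>0$. Now $q=-x$ is nonnegative, and $(G\dot q)_i=-p_0\xi_i\le-\theta/\rho$ wherever $q_i>0$. After a linear change of time, $q$ is a depletion path. By (b), every solution tends to zero.

This convergence is uniform. There is $T$ such that every solution with $|x(0)|\le1$ has $|x(t)|<1/2$ for some $t\in[1,T]$. Otherwise, compactness of the solution set would give a solution with $|x(t)|\ge1/2$ for all $t\ge1$. By scaling, a solution with $|x(0)|\le s$ lies in $B_{s/2}$ at some time in $[s,sT]$, and in $B_{Cs}$ until then. Repeating this with the same $s$ shows that it stays in $B_{Cs}$ forever. Repeating it with $s,s/2,s/4,\dots$ then shows that $x(t)=0$ for $t\ge2sT$.

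\emph{Step 2: a homogeneous Lyapunov function.} We use the converse theorem of \cite[Thm.~1.2]{CLS}. It states that if an upper semicontinuous inclusion with nonempty compact convex values is uniformly globally asymptotically stable, then there is a smooth, positive definite, proper $W$ with $\nabla W(x)\cdot v<0$ for all $x\ne0$ and $v\in\mathcal F(x)$.

Following \cite{Ros}, choose a smooth $\chi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\chi'>0$ on $(1,2)$. Put
\[
F(x)=\int_0^\infty s^{-2}\chi(W(sx))\,ds .
\]
This function is homogeneous of degree one, and it is smooth and positive away from the origin. Differentiation under the integral and compactness give $\kappa>0$ with $\nabla F(x)\cdot v\le-3\kappa$ for all $x\ne0$ and $v\in\mathcal F(x)$.

For the actual system, $\dot x/S$ has the form \eqref{incl} with $p_j=X_j/S\le e^{x_j-m}$. If $|x|\to\infty$ and $x/|x|\to u$, then $p_j\to0$ for $j\notin J(u)$. Every limit point of $\dot x/S$ therefore lies in $\mathcal F(u)$. Consequently, for all large $|x|$ and all $\xi\in\Xi_\rho$,
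\begin{equation}\label{Fdot}
\nabla F\cdot\dot x\le-2\kappa S .
\end{equation}

\emph{Step 3: posynomials.} Write $F=E_1-E_2$, with $E_2=K|x|$. The Hessian of $F$ annihilates the radial direction and is bounded on the unit sphere. So $E_1$ is convex when $K$ is large.

Let $E$ be either of $E_1,E_2$. Then $E(x)=\max_{a\in\mathcal A}a\cdot x$ for a compact convex set $\mathcal A$. For $x\ne0$, the unique maximizer is $\nabla E(x)$. Given $\varepsilon>0$, compactness yields $\tau>0$ such that, for $a\in\mathcal A$ and $x\ne0$,
\[
|a-\nabla E(x)|\ge\varepsilon\ \Longrightarrow\ a\cdot x\le E(x)-2\tau|x| .
\]
Let $P_E=\sum_aX^a$, summed over a finite $\tau$-net in $\mathcal A$. Then $P_E\ge e^{E(x)-\tau|x|}$. The gradient $\nabla\ln P_E$ is the average of the exponents $a$ with weights $X^a/P_E$. The exponents at distance at least $\varepsilon$ from $\nabla E(x)$ have total weight $O(e^{-\tau|x|})$. Hence $|\nabla\ln P_E-\nabla E|\le2\varepsilon$ for large $|x|$.

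Thus $P=P_{E_1}/P_{E_2}$ has a bounded logarithmic gradient, and $|\nabla\ln P-\nabla F|\le4\varepsilon$ for large $|x|$. For small $\varepsilon$, integration along rays gives \eqref{bar1}, and \eqref{Fdot} with $|\dot x|\le CS$ gives \eqref{bar2}. Lemma~\ref{lem-glue} completes the proof.
\end{proof}

For these webs, ISS alone thus brings with it an exponential rate and a tolerance of small time-varying errors in every entry of $M$.

\section{Bonus: Which Strict CLFs Lead to ISS}\label{sec-bonus}

Throughout this section the web is Volterra-stable. In particular, all principal minors of $M$ and $G$ are positive.

\subsection{Webs That Are ISS}

\begin{corollary}\label{cor-yes}
A Volterra-stable web is ISS in each of the following cases: (i) $n=2$; (ii) $DM$ is symmetric and positive definite for some diagonal $D\succ0$; (iii) $M^T$ satisfies the maximum principle.
\end{corollary}

\begin{proof}
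(i) Since $G_{12}G_{21}<G_{11}G_{22}$, there are $h_1,h_2>0$ with $G_{21}/h_2\le G_{11}/h_1$ and $G_{12}/h_1\le G_{22}/h_2$. This is \eqref{mp}, so Theorem~\ref{thm-mp} applies.

(ii) The matrix $DG$ is symmetric and positive definite. Along a depletion path, $\frac{d}{dt}q^TDGq\le-2d\cdot q$, so $q\to0$.

(iii) Let $h$ be the weights for $M^T$, and let $I$ be a nonempty set of species. A linear complementarity problem whose matrix has positive principal minors is always solvable \cite[Thm.~3.3.7]{CPS}. So there is $\theta^I\ge0$, supported in $I$, with $(G^T\theta^I)_i\ge h_i$ on $I$ and with equality wherever $\theta^I_i>0$. Clearly $\theta^I\ne0$. The maximum principle forces equality on all of $I$.

At almost every time, the derivative of a depletion path is supported in $I=\{i:q_i>0\}$. When $I$ is nonempty,
\[
h\cdot\dot q=\theta^I\cdot G\dot q\le-\textstyle\sum_i\theta^I_i<0 .
\]
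There are finitely many sets $I$, so $q$ reaches zero and stays there.
\end{proof}

Case (iii) covers fully harvested predator--prey trees in which every species has at most one predator, since $M^T$ then has the form \eqref{tree}.

\subsection{Webs That Are Not ISS}

\begin{corollary}\label{cor-no}
Suppose that a Volterra-stable web has distinct species $i_1,\dots,i_p$, with $i_{p+1}=i_1$, such that
\begin{equation}\label{cycle}
\tau_l:=\frac{G_{i_{l+1}i_l}}{G_{i_li_l}}>0\ \text{ for all }l,\qquad\prod_{l=1}^p\tau_l>1 .
\end{equation}
Then the web is not ISS. For some $\rho$, an input with values in $\Xi_\rho$ produces a solution with $\min_iX_i(t)\to0$.
\end{corollary}

\begin{proof}
Choose $\theta\in(0,1)$ with $\theta^p\prod_l\tau_l>1$. For $j=i_l$ and $i=i_{l+1}$, consider the segment from $e_j/G_{jj}$ to $\theta\tau_le_i/G_{ii}$. Along it, $(Gq)_i$ decreases from $\tau_l$ to $\theta\tau_l$. Also $(Gq)_j$ decreases from $1$ to $\theta G_{ij}G_{ji}/(G_{ii}G_{jj})<1$. All other coordinates of $q$ vanish. Traversed at a sufficiently high constant speed, the segment satisfies \eqref{dep}.

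Concatenate scaled copies of these segments, keeping the same velocities. Each circuit multiplies the scale by $\theta^p\prod_l\tau_l>1$. The result is a depletion path with $|q(t)|\to\infty$. Now apply \eqref{real}.
\end{proof}

Every frozen model along this input is GAS at its own positive equilibrium and has a strict Volterra function. The interaction matrix never changes.

Three species are enough for this to happen. The May--Leonard competition matrix \cite{ML},
\begin{equation}\label{ml}
M=\begin{pmatrix}1&\alpha&\beta\\\beta&1&\alpha\\\alpha&\beta&1\end{pmatrix},\quad\alpha,\beta\ge0,\quad\alpha+\beta<2,
\end{equation}
is Volterra-stable with $D=I$.

\begin{theorem}\label{thm-ml}
The web \eqref{ml} is ISS if and only if $\max\{\alpha,\beta\}\le1$. In that case, for every $\rho$, some Volterra sum is an exponential ISS-CLF on $\Xi_\rho$.
\end{theorem}

\begin{proof}
The matrix $G$ is circulant. Its first row is a positive multiple of $(1-\alpha\beta,\ \beta^2-\alpha,\ \alpha^2-\beta)$. We have
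\[
(\beta^2-\alpha)-(1-\alpha\beta)=(\beta-1)(1+\alpha+\beta),
\]
and the same identity holds with $\alpha$ and $\beta$ exchanged. If either parameter exceeds $1$, then \eqref{cycle} holds with $p=3$.

Otherwise, no entry of $G$ exceeds its diagonal entries. We verify \eqref{mp} with $h=\one$. It holds when $q$ has one or three positive entries. Let $q$ run along the segment from $e_i$ to $e_j$, let $l$ be the third index, and put $v=Gq$. The piecewise linear function $v_l-\max\{v_i,v_j\}$ is nonpositive at both ends. At a break point, $v_i=v_j\ge0$ by \eqref{sign}, and $q_l=0$ gives $v_l=-(\alpha+\beta)v_i\le v_i$. So the function is nonpositive throughout, and Theorem~\ref{thm-mp} applies.
\end{proof}

The restriction to one prey per consumer in Theorem~\ref{thm-tree} cannot simply be dropped. Arrange six species on a path, with each odd species feeding on its even neighbors. For adjacent odd $i$ and even $j$, take $M_{ij}=-1$ and $M_{ji}=1$. Harvest every species with gain $k>0$, so that $M+M^T=2kI$. At $k=0$ the matrix is invertible, and direct inversion gives
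\[
G_{41}=G_{34}=G_{63}=G_{16}=1,\qquad G_{ii}=0 .
\]
For small $k>0$, the cycle $(1,4,3,6)$ therefore satisfies \eqref{cycle}. This fully harvested predator--prey web is not ISS.

\section{Conclusions}

The non-separable Volterra terms of \cite{K1} extend to every food chain and food tree with harvested apex predators. There they certify ISS over the entire feasibility cone.

{\bf Design Methodology.} The construction has three steps.
\begin{itemize}
\item \underline{Step 1.} Pass to $y=-M^{-1}\ln X$. The monomials $e^{y_i}$ generalize the predator-to-prey ratio.
\item \underline{Step 2.} Use the maximum principle to assemble the barrier \eqref{P}, whose leading term far from the equilibrium is always a decreasing one.
\item \underline{Step 3.} Join a high power of the barrier to a Volterra sum that is strict on a compact set.
\end{itemize}
The resulting CLF depends on $\rho$ and may have many terms. Its inner part comes from approximation, so it lacks the brevity of the two-species formula in \cite{K1}.

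{\bf Strictness and Robustness.} A strict Volterra function is neither necessary nor sufficient for ISS. For Volterra-stable webs, Theorem~\ref{thm-iff} identifies the missing condition exactly, although not as a finite test. Two questions remain open here: whether a finite test exists, and what the exact criterion is when Volterra's function is not strict.

\end{document}
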